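\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Emergent dynamics of multi-agent systems with adaptive protocols and matched perturbations: Fr\'echet means and majority rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what a network synchronizes to when agents that differ by persistent matched perturbations run a scale-free adaptive protocol. The agents share a stabilizable linear part, the directed graph is fixed but arbitrary, and the perturbations are bounded and Lipschitz. Weak synchronization still holds with bounded inputs, although the gains may be unbounded. Suppose the differences between the perturbations have mean-square averages. Then, under the standard gain law, the gains divided by $t^{1/3}$ converge in each basic bicomponent, and the bicomponent is driven by the Fr\'echet mean of order $4/3$ of its perturbations, whatever the initial conditions. A multiplicative gain law selects the geometric median instead, when it is unique. Without any averaging assumption, this law cancels in mean square all faults with bounded derivatives of every order, provided the faulty agents carry less than half of the stationary weight.
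\end{abstract}

\section{Introduction}

Adaptive protocols let a multi-agent system (MAS) synchronize without information about the Laplacian spectrum: each agent raises its own gain for as long as it measures a disagreement \cite{li13,li15}. Stoorvogel, Saberi, Liu and Yeasmin \cite{source} showed that the simplest such protocol needs no connectivity assumption either. For identical linear agents on any directed graph, the gains stay bounded and the measured signals vanish. The network therefore responds to broken links in a predictable way, known as weak synchronization.

Faults also occur in the agents, and even healthy agents are never identical. A persistent mismatch makes the gains drift. The usual remedy is a dead zone, which gives bounded gains and approximate synchronization \cite{delta}. Neither result says which dynamics the synchronized agents follow. This matters because agents with only relative measurements can agree perfectly while a single faulty member drives all of them.

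For a common large gain the answer is known: the network follows an average of the individual vector fields, called the blended or emergent dynamics \cite{kim,panteley,leeshim}. Independently adapted gains change the weights of this average, and in \cite{leeyun} the agents communicate their gains to prevent this. The average also emerges under edge-wise funnel coupling \cite{edge}, and adaptation of the agents' own parameters is studied in \cite{param}. Closest to our work is the node-wise funnel coupling of Lee, Trenn and Shim \cite{funnel}. For scalar agents on undirected graphs they obtain exact synchronization with unbounded gains and bounded inputs, describe the emergent dynamics by an algebraic equation, and construct a median solver. Their coupling is memoryless and uses prescribed functions of time. An adaptive gain depends on the whole past, and to our knowledge the weights that such gains select have not been determined.

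We show that the drift of the gains solves a convex optimization problem. We consider stabilizable agents with bounded Lipschitz perturbations in the input channel, on an arbitrary fixed graph. Weak synchronization persists (Theorem \ref{t1}). If the differences between the perturbations have mean-square averages, the protocol of \cite{source} makes each basic bicomponent follow their Fr\'echet mean of order $4/3$, and we find the leading term of the gains there (Theorem \ref{t2}). In the corresponding norm, its control effort is asymptotically minimal among all inputs that synchronize the bicomponent, including centralized and noncausal ones. Without the averaging assumption it loses at most a factor $2/\sqrt3$, on every graph (Theorem \ref{t3}).

Changing one exponent in the gain law turns the mean into a median, and this yields a majority rule. Assume that the faults have bounded derivatives of all orders and that the faulty agents have less than half of the stationary weight of a basic bicomponent. Then the faults are cancelled in mean square, at a rate with a sharp exponent (Theorem \ref{t4}). On an undirected or balanced graph the condition says that the faulty agents are a minority of their component. For a class of heterogeneous nonlinear agents it follows that the bicomponent adopts the vector field of the majority (Corollary \ref{c1}). Medians and thresholds of one half are familiar from median consensus \cite{median} and $\ell_1$ fault estimation \cite{l1}. Here they come from a smooth time-invariant protocol with one scalar state per agent and no extra communication.

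Throughout, measurements are free of noise and faulty agents continue to run the protocol. Our first estimate adapts the Lyapunov function of \cite{source}. The selection mechanism resembles Weiszfeld's reweighting algorithm \cite{weiszfeld}, and the effort bound resembles regret bounds for adaptive step sizes \cite{adagrad}.

\section{Communication network and graph}

The network is a directed graph on $\{1,\dots,N\}$ with weights $a_{ij}\geq0$ and $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ listens to agent $j$. Its Laplacian is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. We omit Kronecker products, so $L$ acts on the agent index and the matrices of the agent model act on each agent.

A basic bicomponent is a strongly connected component that listens to no node outside it. After renumbering the nodes we have (see \cite{source})
\begin{equation}\label{L}
L=\begin{pmatrix}L_0&L_{01}&\cdots&L_{0n_b}\\ &L_1&&\\ &&\ddots&\\ &&&L_{n_b}\end{pmatrix}.
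\end{equation}
Here $L_1,\dots,L_{n_b}$ are the Laplacians of the basic bicomponents, and $L_0$, if present, is a nonsingular M-matrix.

A basic bicomponent $\cB$ with Laplacian $L_b$ has a unique positive vector $\pi$ with $\pi\T L_b=0$ and $\sum_{i\in\cB}\pi_i=1$. We call $\pi(\cF)=\sum_{i\in\cF}\pi_i$ the stationary weight of $\cF\subset\cB$. If the graph is undirected or balanced, then $\pi_i=1/|\cB|$.

\section{Weak synchronization of perturbed MAS}

Consider the agents and measurements
\begin{equation}\label{sys}
\dot x_i=Ax_i+B(u_i+d_i),\qquad \zeta_i=\sum_{j=1}^N a_{ij}(x_i-x_j),
\end{equation}
with $x_i\in\R^n$ and $u_i,d_i\in\R^m$. The unknown signal $d_i$ represents a disturbance, an actuator fault or a model error evaluated along the solution.

We write $|\cdot|$ for the Euclidean norm and
\[
\|w\|_T=\Bigl(\frac1T\int_0^T|w|^2\,dt\Bigr)^{1/2}.
\]
Let $\cS=\cS^0$ be the set of signals with $\sup_{t\geq0}\int_t^{t+1}|w|^2<\infty$. Let $\cS^k$ be the set of signals whose weak derivatives of orders $0,\dots,k$ lie in $\cS$. Bounded Lipschitz signals belong to $\cS^1$. Constants $C$ may depend on the graph, the perturbations and the solution, but not on time.

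\begin{definition}
Following \cite{source}, the MAS achieves \emph{network stability} if $\zeta(t)\to0$ for all initial conditions. For a basic bicomponent $\cB$ we set
\[
x_s=\sum_{i\in\cB}\pi_ix_i,\qquad v=\sum_{i\in\cB}\pi_i(u_i+d_i),
\]
so that $\dot x_s=Ax_s+Bv$. We call $v$ the \emph{emergent input} of $\cB$.
\end{definition}

The distance from $x$ to $\ker L$ is at most $C|\zeta|$. Network stability therefore gives weak synchronization \cite[Lemma 2]{source}: $x_i-x_s\to0$ in each basic bicomponent, and every other agent approaches a fixed convex combination of the trajectories $x_s$. The emergent inputs thus drive the whole network. They will be described by the following notion.

\begin{definition}\label{dF}
Suppose that $\Delta_{ij}=\lim_{T\to\infty}\|d_i-d_j\|_T$ exists for all $i,j\in\cB$. The Gram matrices of the differences then converge, so there are points $D_i\in\R^N$ with $|D_i-D_j|=\Delta_{ij}$. For $\nu\geq1$, let $c^*$ minimize
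\[
J(c)=\sum_{i\in\cB}\pi_i|D_i-c|^\nu .
\]
Every minimizer is a convex combination $c^*=\sum_i\theta_iD_i$. We call $d^*=\sum_i\theta_id_i$ a \emph{Fr\'echet mean of order $\nu$} of the perturbations, or a \emph{geometric median} if $\nu=1$. We put
\[
\sigma_i=|D_i-c^*|=\lim_{T\to\infty}\|d_i-d^*\|_T .
\]
\end{definition}

The point $c^*$ determines $d^*$ up to a signal $w$ with $\|w\|_T\to0$. For $\nu>1$ it is unique. For $\nu=1$ it is unique if the $D_i$ are not collinear. It is also unique if points of total weight above $1/2$ coincide, and by the triangle inequality it is then their common value.

\section{Problem formulation}

The first assumption is in force throughout.

\begin{assumption}\label{a1}
The pair $(A,B)$ is stabilizable and $B$ has full column rank.
\end{assumption}

The second concerns a given basic bicomponent and order $\nu$, and is used only where stated.

\begin{assumption}\label{a2}
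The limits $\Delta_{ij}$ exist and, if $\nu=1$, the minimizer $c^*$ is unique.
\end{assumption}

The limits exist for constant and almost periodic perturbations, and almost surely for bounded jointly stationary processes. Adding vanishing signals does not change them.

\begin{problem}
For the MAS \eqref{sys}, find a protocol that depends only on $(A,B)$ and achieves network stability on every graph despite the perturbations. Determine its emergent inputs, and decide from which sets of agents a fault can be prevented from reaching them.
\end{problem}

\section{Protocol design and emergent dynamics}

We use the following family of protocols.

\begin{tcolorbox}[colback=white]
\textbf{Step 1.} Let $P>0$ solve
\begin{equation}\label{are}
A\T P+PA-PBB\T P+I=0 .
\end{equation}
\textbf{Step 2.} Fix a real number $p\leq1$ and apply
\begin{equation}\label{prot}
y_i=B\T P\zeta_i,\qquad \dot\rho_i=\rho_i^{\,p}|y_i|^2,\qquad u_i=-\rho_iy_i,\qquad \rho_i(0)>0 .
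\end{equation}
\end{tcolorbox}

The protocol of \cite{source} is the case $p=0$. We call $p=1$ the multiplicative law. Define
\[
q=2-p,\qquad \alpha=\frac1{q+1},\qquad \nu=\frac{2q}{q+1}=2-2\alpha .
\]
Thus $(\alpha,\nu)=(\frac13,\frac43)$ for $p=0$ and $(\alpha,\nu)=(\frac12,1)$ for $p=1$. Since $\rho_i^q\dot\rho_i=|u_i|^2$, each gain records the effort of its agent:
\begin{equation}\label{effort}
\alpha\rho_i(T)^{q+1}=\alpha\rho_i(0)^{q+1}+T\|u_i\|_T^2 .
\end{equation}

\subsection{Network stability}

\begin{theorem}\label{t1}
Consider \eqref{sys} with protocol \eqref{prot} on any graph, and let $d\in\cS^k$ for some $k\geq0$. Every solution exists for all $t\geq0$ and satisfies
\[
\zeta\to0,\qquad u\in\cS^k,\qquad \zeta\in\cS^{k+1},\qquad \rho_i=O(t^\alpha).
\]
If $d\in L_2$, the gains are bounded. If $k\geq1$, then $u$ is bounded and $L(u+d)\to0$.
\end{theorem}

For $k\geq 1$, bounded gains would force $u\to0$ and hence $Ld\to0$. Some gains must therefore drift whenever $Ld$ does not vanish.

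We first prove two lemmas about a single block. In them, $L$ denotes one of the diagonal blocks of \eqref{L}, and the system is $\dot x=Ax+B(u+d)$, $\zeta=Lx$, with protocol \eqref{prot}. We take $h,\chi,\gamma$ from Lemma \ref{A1} in the appendix, and put $K=B\T P$ and $\eps_0=1/\|P\|$. Since $|y_i|^2=\rho_i^{-p}\dot\rho_i$, for every $R$ the function
\begin{equation}\label{phi}
\phi_R(t)=\sum_{i:\,\rho_i(t)\leq R}|y_i(t)|^2
\end{equation}
is integrable over the whole interval of existence.

\begin{lemma}\label{l1}
If $d\in\cS$, the solution of a block exists for all $t\geq0$ and $\zeta$ is bounded.
\end{lemma}

\begin{proof}
After an orthogonal change of input coordinates, $\Gamma=KB>0$ is diagonal. With $\rho=\operatorname{diag}(\rho_i)$ we have
\[
\dot y=KA\zeta+\Gamma Ld-\Gamma L\rho y .
\]
The off-diagonal entries of $L$ are nonpositive. Hence every real vector $w$ satisfies
\[
\sum_i\chi_i\operatorname{sgn}(w_i)(L\rho w)_i\geq\sum_j(\chi\T L)_j\rho_j|w_j|\geq0 .
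\]
Applying this to each input coordinate shows that $Y=\sum_i\chi_i|y_i|_1$, where $|\cdot|_1$ is the $\ell_1$ norm, satisfies
\begin{equation}\label{Y}
\dot Y\leq C(|\zeta|+|d|)
\end{equation}
almost everywhere.

Let $\eta_i=\zeta_i-B\Gamma^{-1}y_i$. Then $\eta_i\T PB=0$, and \eqref{are} gives
\begin{equation}\label{eta}
\frac{d}{dt}\eta_i\T P\eta_i=2\eta_i\T PA(\eta_i+B\Gamma^{-1}y_i)\leq-\tfrac12|\eta_i|^2+C|y_i|^2 .
\end{equation}
The function $Y^2+\sum_i\eta_i\T P\eta_i$ is comparable to $|\zeta|^2$ and has derivative at most $C(|\zeta|^2+|d|^2)$. So $\zeta$ is bounded on bounded time intervals. Since $\rho_i^p\leq C\rho_i$, the same holds for $\rho$, and then for $x$. The solution is therefore global.

Next we use the Lyapunov function of \cite{source} with shifted gains. Let $R_0=\max_ih_i/\gamma$ and $w_i=h_i/(\rho_i+R_0)$, so that $w_i\leq\gamma$ and $\dot w_i\leq0$. Put $\bar x=0$ for the block $L_0$ and $\bar x=\sum_iw_ix_i/\sum_iw_i$ otherwise. Define
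\[
\xi_i=x_i-\bar x,\qquad s_i=K\xi_i,\qquad V=\sum_iw_i\xi_i\T P\xi_i .
\]
Then $Ls=y$. In a basic bicomponent $\sum_iw_i\xi_i=0$. Hence in both cases Lemma \ref{A1} applies to $s$, and the common term $A\bar x-\dot{\bar x}$ in $\dot\xi_i$ does not contribute to $\dot V$. Writing $u_i=-(\rho_i+R_0)y_i+R_0y_i$, we obtain
\begin{align*}
\dot V&\leq-\eps_0V+\gamma|s|^2-4\gamma(|s|^2+|y|^2)+2\sum_iw_is_i\T(R_0y_i+d_i)\\
&\leq-\eps_0V-4\gamma|y|^2+\gamma|d|^2+\gamma^{-1}R_0^2\sum_iw_i^2|y_i|^2 .
\end{align*}
For large $R$ the last term is at most $\gamma|y|^2+C\phi_R$. Lemma \ref{A2}(ii) now gives $y\in\cS$. By \eqref{eta} and the same lemma, $\eta$ is bounded, so $\zeta\in\cS$. Finally, \eqref{Y} yields $Y(t)\leq Y(\tau)+C$ for $t-1\leq\tau\leq t$. Integrating over $\tau$ shows that $Y$ is bounded.
\end{proof}

\begin{lemma}\label{l2}
If $d\in\cS^k$, the solution of a block satisfies $\zeta\to0$, $u\in\cS^k$ and $\zeta\in\cS^{k+1}$. If $d\in L_2$, then $u\in L_2$.
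\end{lemma}

\begin{proof}
We treat $j=0,\dots,k$ in turn. Define
\[
s_i=-\rho_iy_i^{(j)},\qquad f=u^{(j)}+d^{(j)}-s,\qquad V_i=(\zeta_i^{(j)})\T P\zeta_i^{(j)},\qquad W=\sum_ih_i\rho_iV_i .
\]
Then $\zeta^{(j+1)}=A\zeta^{(j)}+BL(s+f)$. In a basic bicomponent $\sum_i\pi_is_i/\rho_i=0$, so Lemma \ref{A1} applies to $s$. Together with \eqref{are} it gives
\begin{equation}\label{W}
\dot W\leq-\eps_0W-3\gamma|s|^2+C|f|^2+\sum_ih_i\bigl(\rho_i|y_i^{(j)}|^2+\dot\rho_iV_i\bigr).
\end{equation}

For $j=0$ we have $s=u$ and $f=d$. The last sum equals $\sum_ih_i(\rho_i^{-1}+\rho_i^{p-2}V_i)|u_i|^2$. Since $\zeta$ is bounded, this is at most $\gamma|u|^2+C\phi_R$ for large $R$. By Lemma \ref{A2}(ii), $W$ is bounded and $u\in\cS$, and hence $\zeta\in\cS^1$. If $d\in L_2$, integrating the same inequality gives $u\in L_2$.

If $\rho_i\to\infty$, then $\zeta_i\to0$ because $W$ is bounded. Otherwise $y_i$ is square integrable and uniformly continuous, so $y_i\to0$, and $\eta_i\to0$ by \eqref{eta}. Thus $\zeta\to0$.

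Now let $j\geq1$, and suppose that $u\in\cS^{j-1}$ and $\zeta\in\cS^j$. Then $u=-\rho y$ has $j$ locally square integrable derivatives, so $W$ is locally absolutely continuous. Put $\vartheta_i=\dot\rho_i/\rho_i=\rho_i^{p-1}|y_i|^2$, which tends to zero. From $y_i=-u_i/\rho_i$ we get
\[
s_i=\Bigl(\frac d{dt}-\vartheta_i\Bigr)^ju_i .
\]
So $u_i^{(j)}-s_i$ is a linear combination of $u_i,\dots,u_i^{(j-1)}$. Its coefficients are polynomials in $\rho_i^{p-1}$ and the entries of $y_i,\dots,y_i^{(j-1)}$, all of which are bounded. Hence $f\in\cS$. For large $t$ the last sum in \eqref{W} is at most
\[
\gamma|s|^2+C|y^{(j)}|^2+\tfrac12\eps_0W .
\]
Lemma \ref{A2}(ii) gives $s\in\cS$. Therefore $u\in\cS^j$ and $\zeta\in\cS^{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Lemmas \ref{l1} and \ref{l2} apply directly to each basic bicomponent. Using superscripts for the blocks of \eqref{L}, put
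\[
\hat x=x^0+L_0^{-1}\sum_bL_{0b}x^b,\qquad \hat d=d^0+L_0^{-1}\sum_bL_{0b}(u^b+d^b).
\]
Then $\dot{\hat x}=A\hat x+B(u^0+\hat d)$ and $\zeta^0=L_0\hat x$. Moreover $\hat d\in\cS^k$, and $\hat d\in L_2$ if $d\in L_2$. So the lemmas also apply to the remaining agents. The claims about the gains follow from \eqref{effort}.

If $k\geq1$, then $u$ is bounded and $\dot\zeta$ is uniformly continuous. Barbalat's lemma gives $\dot\zeta\to0$, and hence $BL(u+d)=\dot\zeta-A\zeta\to0$. Since $B$ is injective, $L(u+d)\to0$.
\end{proof}

\subsection{The emergent input}

From now on $d\in\cS^1$. We fix a basic bicomponent $\cB$ and let all agent indices range over it. Put $e_i=u_i+d_i-v$ and $\tilde d_i=d_i-e_i$. By the preceding proof and $\pi\T L_b=0$,
\begin{equation}\label{basic}
|e|\leq C(|\zeta|+|\dot\zeta|)\to0,\qquad \rho_iy_i=\tilde d_i-v,\qquad \sum_i\pi_iy_i=0 .
\end{equation}
It follows that
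\begin{equation}\label{lambda}
v=\sum_i\lambda_id_i+o(1),\qquad \lambda_i=\frac{\pi_i/\rho_i}{\sum_j\pi_j/\rho_j}.
\end{equation}
By \eqref{effort}, an agent that needs a large input to stay with the others loses influence on them. Our main result identifies the outcome of this process.

\begin{theorem}\label{t2}
Let $d\in\cS^1$, and let Assumption \ref{a2} hold for $\cB$ with $\nu=2-2\alpha$. Every solution of \eqref{sys}, \eqref{prot} satisfies
\begin{equation}\label{main}
\lim_{t\to\infty}\frac{\rho_i(t)}{t^\alpha}=\omega_i:=\Bigl(\frac{\sigma_i^2}{\alpha}\Bigr)^{\alpha}\quad(i\in\cB),\qquad \lim_{T\to\infty}\|v-d^*\|_T=0,
\end{equation}
where $d^*$ is the Fr\'echet mean of order $\nu$. If all $\sigma_i$ are positive, then
\[
v(t)-\sum_i\lambda_i^*d_i(t)\to0,\qquad \lambda_i^*=\frac{\pi_i\sigma_i^{-2\alpha}}{\sum_j\pi_j\sigma_j^{-2\alpha}} .
\]
Otherwise $\lambda_i(t)\to0$ for every $i$ with $\sigma_i>0$.
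\end{theorem}

These limits do not depend on the initial states, the initial gains or $(A,B)$. They depend on the graph only through $\pi$.

The proof uses two lemmas. For $t\geq1$ let $z_i=\rho_i/t^\alpha$, which is bounded by Theorem \ref{t1}. Define
\[
G(z)=\frac1q\sum_i\pi_i(z_i^q-\omega_i^q),\qquad \Psi(z)=\sum_i\pi_i\int_{\omega_i}^{z_i}(2\tau-\omega_i)\tau^{-p}\,d\tau .
\]
Then $\Psi(z)\to0$ as $z\to\omega$, also when some $\omega_i$ vanish, and
\begin{equation}\label{PsiG}
\Psi(z)-G(z)=\sum_i\pi_i\int_{\omega_i}^{z_i}(\tau-\omega_i)\tau^{-p}\,d\tau\geq0 .
\end{equation}

\begin{lemma}\label{l3}
Under the assumptions of Theorem \ref{t2}, if $\bar z$ is a limit point of $z(t)$ as $t\to\infty$ and $G(\bar z)\leq0$, then $\bar z=\omega$.
\end{lemma}

\begin{proof}
Let $z(T_l)\to\bar z$ with $T_l\to\infty$. By \eqref{effort} and \eqref{basic},
\[
\alpha z_i(T)^{q+1}=\|d_i-v\|_T^2+o(1).
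\]
The signals $d_i-v$ are bounded. Along a subsequence, their Gram matrices for $\|\cdot\|_{T_l}$ converge to the Gram matrix of certain vectors in $\R^N$. These vectors have mutual distances $\Delta_{ij}$, so an isometry of $\R^N$ maps them to the points $D_i$. Let $c$ be the image of the origin. Then $\alpha\bar z_i^{q+1}=|D_i-c|^2$, and therefore
\[
G(\bar z)=q^{-1}\alpha^{-\nu/2}\bigl(J(c)-J(c^*)\bigr).
\]
If this is nonpositive, uniqueness of the minimizer gives $c=c^*$, and so $\bar z=\omega$.
\end{proof}

The next lemma shows that $\Psi$ decreases at rate $G$ in logarithmic time, up to small errors. The agents in $Z=\{i:\sigma_i=0\}$ require a truncation. A prime denotes $t\,d/dt$.

\begin{lemma}\label{l4}
Under the assumptions of Theorem \ref{t2}, fix $\eps>0$. Put $\hat z_i=\max\{z_i,\eps\}$ for $i\in Z$ and $\hat z_i=z_i$ otherwise. There is a function $r$ with $\int_1^Tr\,dt=o(T)$ such that, almost everywhere,
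\[
\Psi(\hat z)'\leq-G(z)+\eps^q+r .
\]
\end{lemma}

\begin{proof}
At time $t$, let $Q=\{i\in Z:z_i\leq\eps\}$ and $I=\cB\setminus Q$. If $Q$ is empty, put $c=d^*$. Otherwise let $c$ be the average of the $\tilde d_j$, $j\in Q$, with weights proportional to $\pi_j/\rho_j$. In both cases \eqref{basic} gives
\[
\sum_{i\in I}\pi_iy_i=-\Bigl(\sum_{j\in Q}\frac{\pi_j}{\rho_j}\Bigr)(c-v).
\]
Since $\rho_iy_i=(\tilde d_i-c)+(c-v)$, it follows that
\begin{equation}\label{key}
\sum_{i\in I}\pi_i\rho_i|y_i|^2\leq\sum_{i\in I}\pi_iy_i\T(\tilde d_i-c).
\end{equation}

Let $\psi=2|e|+2\sum_{j\in Z}|d_j-d^*|$. This signal is bounded and $\|\psi\|_T\to0$. We have $|\tilde d_i-c|\leq|d_i-d^*|+\psi$ for all $i$, and $|\tilde d_i-c|\leq\psi$ for $i\in Z$. For $i\notin Z$ this yields
\[
2t^\alpha y_i\T(\tilde d_i-c)\leq\omega_it^{2\alpha}|y_i|^2+\frac{|d_i-d^*|^2}{\omega_i}+C\psi .
\]
For $i\in Z\cap I$ we have $t^\alpha|y_i|=|u_i|/z_i\leq C/\eps$, so the same left side is at most $C\psi/\eps$.

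The gain law reads $t^{2\alpha}|y_i|^2=z_i^{-p}(z_i'+\alpha z_i)$. Also $\sigma_i^2/\omega_i=\alpha\omega_i^q$ for $i\notin Z$. Multiplying \eqref{key} by $2t^\alpha$ therefore gives
\[
\sum_{i\in I}\pi_i(2z_i-\omega_i)z_i^{-p}(z_i'+\alpha z_i)\leq\alpha\sum_{i\in I}\pi_i\omega_i^q+r,
\]
where
\[
r=\sum_{i\notin Z}\frac{\pi_i}{\omega_i}\bigl(|d_i-d^*|^2-\sigma_i^2\bigr)+C_\eps\psi
\]
has integral $o(T)$. Almost everywhere, the terms containing $z_i'$ add up to $\Psi(\hat z)'$. Hence
\[
\Psi(\hat z)'\leq-\alpha\sum_{i\in I}\pi_i\bigl(2z_i^q-\omega_iz_i^{q-1}-\omega_i^q\bigr)+r
\leq-\frac1q\sum_{i\in I}\pi_i(z_i^q-\omega_i^q)+r .
\]
The last step uses $\omega_iz_i^{q-1}\leq\frac1q\omega_i^q+\frac{q-1}qz_i^q$ and $\alpha(q+1)=1$. The terms of $G$ with $i\in Q$ add up to at most $\eps^q$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $\mu>0$. There is $\delta>0$ such that, for all large $t$,
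\begin{equation}\label{gap}
\Psi(z(t))\geq\mu\quad\Longrightarrow\quad G(z(t))\geq3\delta .
\end{equation}
Indeed, otherwise Lemma \ref{l3} would give a sequence of times along which $z\to\omega$ and $\Psi(z)\geq\mu$, which is impossible.

Apply Lemma \ref{l4} with $\eps^q\leq\min\{\delta,\mu/2\}$. Then $0\leq\Psi(\hat z)-\Psi(z)\leq\mu$. The function $\bar r(t)=t^{-1}\int_1^tr$ tends to zero and satisfies $\bar r'=r-\bar r$. Thus $U=\Psi(\hat z)-\bar r$ obeys
\[
U'\leq-G(z)+\delta+\bar r .
\]
For large $t$ we have $|\bar r|\leq\min\{\delta,\mu\}$. By \eqref{gap}, $U\geq3\mu$ then implies $\dot U\leq-\delta/t$. Since $1/t$ is not integrable, $\limsup U\leq3\mu$, and hence $\limsup\Psi(z)\leq3\mu$. As $\mu$ is arbitrary, \eqref{PsiG} gives $\limsup G(z)\leq0$. By Lemma \ref{l3}, $z\to\omega$.

If $Z$ is empty, then $\lambda\to\lambda^*$. The condition $\nabla J(c^*)=0$ says that $c^*=\sum_i\lambda_i^*D_i$, so the claims about $v$ follow from \eqref{lambda}. If $j\in Z$ and $i\notin Z$, then $\lambda_i\leq\pi_iz_j/(\pi_jz_i)\to0$. Since $\|d_j-d^*\|_T\to0$ for all $j\in Z$, \eqref{lambda} again gives $\|v-d^*\|_T\to0$.
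\end{proof}

\subsection{Control effort}

We measure the effort of the bicomponent by
\[
E_T(u)=\Bigl(\sum_{i\in\cB}\pi_i\|u_i\|_T^\nu\Bigr)^{1/\nu}.
\]
The competing input in the next theorem may be chosen with full knowledge of the graph and of the future perturbations.

\begin{theorem}\label{t3}
Let $d\in\cS^1$ and let $u$ be generated by \eqref{prot}. Let $\tilde u$ be any locally square integrable input which, for the same signals $d_i$, produces states with $\tilde x_i-\tilde x_j\to0$ for all $i,j\in\cB$. Under Assumption \ref{a2},
\[
E_T(u)\leq E_T(\tilde u)+o(1).
\]
If $p<1$, then without Assumption \ref{a2},
\[
E_T(u)\leq\frac{q}{\sqrt{q^2-1}}\,E_T(\tilde u)+o(1).
\]
For $p=0$ this factor is $2/\sqrt3$.
\end{theorem}

\begin{proof}
Let $E_T^*$ be the minimum of $(\sum_i\pi_i\|d_i-c\|_T^\nu)^{1/\nu}$ over all signals $c\in L_2[0,T]$. It is attained at a constant convex combination of the $d_i$. Hence it is bounded and is a continuous function of the numbers $\|d_i-d_j\|_T$.

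We first show that $E_T(\tilde u)\geq E_T^*-o(1)$. Put $\tilde v_i=\tilde u_i+d_i$. Then $B(\tilde v_i-\tilde v_j)=(\frac d{dt}-A)(\tilde x_i-\tilde x_j)$. Since $B$ is injective, integration by parts gives
\begin{equation}\label{orth}
\int_0^Tw\T(\tilde v_i-\tilde v_j)\,dt=o(T)\qquad\text{for every }w\in\cS^1 .
\end{equation}
Suppose that $E_T(\tilde u)\leq E_T^*-\delta$ along a sequence $T\to\infty$, with $\delta>0$. Along a subsequence, the joint Gram matrix of the $\tilde u_i$ and $d_i$ converges to that of vectors $U_i$ and $D_i$. Let $\Pi$ be the orthogonal projection onto the span of the differences $D_i-D_j$. By \eqref{orth}, $\Pi U_i+D_i$ is a vector $c$ that does not depend on $i$. Hence $|U_i|\geq|D_i-c|$, and so $\lim E_T(\tilde u)\geq\lim E_T^*$ along the subsequence. This is a contradiction.

Under Assumption \ref{a2}, both $E_T^*$ and, by \eqref{effort} and \eqref{main}, $E_T(u)$ converge to $J(c^*)^{1/\nu}$. This proves the first claim.

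Now let $p<1$, and let $c$ attain $E_T^*$. By \eqref{basic},
\[
\frac1q\frac d{dt}\sum_i\pi_i\rho_i^q=\sum_i\pi_i\rho_i|y_i|^2=\sum_i\pi_iy_i\T(\tilde d_i-c).
\]
Moreover $\int_0^T|y_i|^2\leq\rho_i(T)^{q-1}/(q-1)$. Put $X=\sum_i\pi_iz_i(T)^q$. We integrate over $[0,T]$, divide by $T^{1-\alpha}$, and apply the Cauchy--Schwarz and H\"older inequalities. Since $z$ is bounded and $e\to0$, this gives
\[
X\leq\frac q{\sqrt{q-1}}\,X^{1-1/\nu}E_T^*+o(1).
\]
Hence $X^{1/\nu}\leq q(q-1)^{-1/2}E_T^*+o(1)$. Finally, \eqref{effort} gives $E_T(u)\leq(q+1)^{-1/2}X^{1/\nu}$.
\end{proof}

\subsection{Majority rule}

Take $p=1$, and suppose that $d_i=0$ on a set of weight above $1/2$. If every other $\|d_i\|_T$ has a positive limit and the limits $\Delta_{ij}$ exist, then Theorem \ref{t2} and \eqref{lambda} give $u_i+d_i\to0$ throughout $\cB$. Each faulty agent thus cancels its own fault. The next theorem needs no averages, so the faults may be intermittent and coordinated.

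\begin{theorem}\label{t4}
Let $p=1$ and $d\in\cS^k$ with $k\geq1$. Let $\cB=\cH\cup\cF$ be a partition with
\[
\kappa=\frac{\pi(\cF)}{\pi(\cH)}<1 .
\]
Assume there is a signal $d_0$ with $|d_i-d_0|\leq C|\zeta|$ for $i\in\cH$; for instance, $d_i=d_0=0$ for $i\in\cH$. Then for all $i\in\cB$ and $\eps>0$,
\begin{equation}\label{mask}
\|u_i+d_i-d_0\|_T^2=O\bigl(T^{\kappa^2-\frac k{k+1}+\eps}\bigr).
\end{equation}
In particular, if $d\in\cS^k$ for all $k$, the left side is $O(T^{\kappa^2-1+\eps})$. It then tends to zero whenever $\pi(\cF)<1/2$.
\end{theorem}

\begin{proof}
Let $T\geq2$. By Theorem \ref{t1}, every agent of the network satisfies
\begin{equation}\label{log}
\int_0^T|y_i|^2\,dt=\log\frac{\rho_i(T)}{\rho_i(0)}\leq\tfrac12\log T+C .
\end{equation}
With \eqref{eta} this gives $\|\zeta\|_T^2=O(T^{-1}\log T)$. Since $\zeta\in\cS^{k+1}$, Lemma \ref{A2}(iii) shows that $f=|\zeta|+|\dot\zeta|$ satisfies
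\begin{equation}\label{f}
\|f\|_T^2=O\bigl(T^{-\frac k{k+1}}\log T\bigr).
\end{equation}
By \eqref{basic} and the assumption on $\cH$, we have $|u_i-u_j|\leq Cf$ for $i,j\in\cH$.

Let $\bar\rho=\max_{i\in\cH}\rho_i$ and $\psi^2=\sum_{i\in\cF}\pi_i|y_i|^2/\pi(\cF)$, with $\psi=0$ if $\cF$ is empty. Let $\bar u$ be the average of the $u_i$, $i\in\cH$, with weights proportional to $\pi_i/\rho_i$. Since $\sum_i\pi_iy_i=0$,
\[
|\bar u|=\frac{\bigl|\sum_{i\in\cF}\pi_iy_i\bigr|}{\sum_{i\in\cH}\pi_i/\rho_i}\leq\kappa\bar\rho\,\psi .
\]
Hence $|u_i|\leq\kappa\bar\rho\psi+Cf$ for all $i\in\cH$. As $\frac d{dt}\rho_i^2=2|u_i|^2$, we obtain almost everywhere
\[
\frac d{dt}\bar\rho^2\leq2(1+\eps)\kappa^2\psi^2\bar\rho^2+C_\eps f^2 .
\]
By \eqref{log}, $\int_0^T\psi^2\leq\frac12\log T+C$. Gronwall's inequality gives
\[
\bar\rho(T)^2\leq C\bigl(1+T\|f\|_T^2\bigr)T^{(1+\eps)\kappa^2}.
\]
By \eqref{effort} and \eqref{f}, $\|u_j\|_T^2$ obeys the bound in \eqref{mask} for $j\in\cH$. The logarithm is absorbed because $\kappa<1$. For any $i\in\cB$ and $j\in\cH$,
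\[
u_i+d_i-d_0=u_j+(d_j-d_0)+e_i-e_j ,
\]
and the terms after $u_j$ are bounded by $Cf$.
\end{proof}

If every basic bicomponent satisfies the assumptions with $d_0=0$, then \eqref{mask} holds for all agents of the network, with the largest of the $\kappa$. This follows from $|L(u+d)|\leq Cf$. Any number of agents outside the basic bicomponents may then be faulty.

Say that a controller \emph{masks} $\cF$ if $\|u+d\|_T\to0$ for every constant $d$ that vanishes outside $\cF$. The following indistinguishability argument shows that the threshold $1/2$ cannot be raised.

\begin{proposition}
Consider a strongly connected graph and a deterministic controller, possibly centralized, that measures only relative states and gives unique closed-loop solutions. If it masks every set of weight below $1/2$, then it masks no set of weight above $1/2$.
\end{proposition}

\begin{proof}
Let $d_i=w\neq0$ on $\cF$ and $d_i=0$ elsewhere. The perturbations $d_i-w$ vanish on $\cF$. They produce the same relative states as the $d_i$, and hence the same inputs. Since $\|u_i+d_i\|_T$ and $\|u_i+d_i-w\|_T$ cannot both tend to zero, $\cF$ and its complement cannot both be masked.
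\end{proof}

\subsection{Heterogeneous nonlinear agents}

\begin{corollary}\label{c1}
Consider the agents $\dot x_i=Ax_i+B(u_i+g_i(t,x_i))$ with protocol \eqref{prot}. Assume that $e^{At}$ converges as $t\to\infty$, and that each $g_i$ is smooth and bounded, with bounded partial derivatives of every order. Then network stability holds on every graph, with bounded inputs. In a basic bicomponent $\cB$ the following also hold.
\begin{enumerate}
\item If $g_i(t,x)=g(t,x)+w_i(t)$, and the $w_i$ satisfy Assumption \ref{a2} with Fr\'echet mean $w^*$, then $\|v-g(\cdot,x_s)-w^*\|_T\to0$.
\item If $p=1$, and $g_i=g$ outside a set $\cF$ with $\pi(\cF)<1/2$, then every agent of $\cB$ satisfies, for all $\eps>0$,
\[
\|\dot x_i-Ax_i-Bg(\cdot,x_i)\|_T^2=O(T^{\kappa^2-1+\eps}),\qquad \kappa=\frac{\pi(\cF)}{1-\pi(\cF)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $d_i(t)=g_i(t,x_i(t))$. This signal is bounded on the interval of existence, so by Theorem \ref{t1} the solution is global and $d\in\cS^0$.

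Suppose that $d\in\cS^k$. Then $u\in\cS^k$. Since $Ae^{At}$ decays exponentially, variation of constants shows that $Ax_i$ is bounded. The agent equation and its derivatives give $\dot x_i\in\cS^k$. By the chain rule, $d_i^{(k+1)}$ equals $(\partial g_i/\partial x)x_i^{(k+1)}$ plus bounded terms. Thus $d\in\cS^{k+1}$, and by induction $d\in\cS^k$ for all $k$.

In case 1 we have $d_i=g(t,x_s)+w_i+o(1)$, and Theorem \ref{t2} applies. In case 2 we apply Theorem \ref{t4} with $d_0=g(t,x_s)$, using $|g(t,x_i)-g(t,x_s)|\leq C|\zeta|$ and \eqref{f}.
\end{proof}

The corollary covers $A=0$, $B=I$, and also damped pendulums or generator models $\ddot\varphi_i+\dot\varphi_i=-b_i\sin\varphi_i+w_i+u_i$ with unknown constants $b_i$ and $w_i$.

\section{Examples}

The values in this section are computed in closed form.

\subsection{A faulty minority}

Take thirty triple integrators on any balanced strongly connected graph. Ten of them have $d_i=\sin t$ and the others have $d_i=0$, so $\kappa=1/2$.

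With equal constant gains the emergent input is $\frac13\sin t$. For $p=0$, the minimizer of $2|c|^{4/3}+|1-c|^{4/3}$ is $c=1/9$. Theorem \ref{t2} therefore gives $v-\frac19\sin t\to0$. The healthy gains are asymptotic to $(t/54)^{1/3}$ and the faulty gains to $4(t/54)^{1/3}$.

For $p=1$ we get $v\to0$. The faulty gains are asymptotic to $\sqrt t$, while the healthy gains are $O(t^{1/8+\eps})$. Each agent can thus recognize from the growth of its own gain whether it is faulty.

\subsection{Two integrators}

Let $A=0$, $B=P=1$, $a_{12}=\kappa>0$, $a_{21}=1$, $d_1=0$ and $d_2=1$. Then $\pi_2/\pi_1=\kappa$ and $y_1=-\kappa y_2$.

For $p=0$, the quantity $\rho_1-\kappa^2\rho_2$ is constant and the gains diverge. Hence \eqref{lambda} gives $v\to\kappa^3/(1+\kappa^3)$. This is the minimizer of $|c|^{4/3}+\kappa|1-c|^{4/3}$, in agreement with Theorem \ref{t2}.

For $p=1$, the ratio $\rho_1/\rho_2^{\kappa^2}$ is constant. If $\kappa<1$, then $\rho_2\sim\sqrt{2t}$, so $\|u_1\|_T^2$ is asymptotic to a positive multiple of $T^{\kappa^2-1}$. The exponent for smooth faults in Theorem \ref{t4} is therefore sharp. The position $x_1$ grows like $t^{(1+\kappa^2)/2}$, so masking does not imply convergence to a fault-free trajectory. If $\kappa=1$, the limit of $v$ depends on the initial gains, which shows that uniqueness of the median is needed in Theorem \ref{t2}.

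\section{Conclusion}

Under bounded Lipschitz matched perturbations, the adaptive protocols \eqref{prot} achieve weak synchronization on every fixed graph. When mean-square averages exist, the drift of the gains selects a Fr\'echet mean of the perturbations, provided it is unique. The order of the mean is $4/3$ for the standard law and $1$ for the multiplicative law. The multiplicative law also masks, in mean square, faults with bounded derivatives of all orders in any weighted minority.

The price is that gains grow without bound while a mismatch persists. It remains open how much of this selection survives a small leakage term or dead zone, and whether the loss for finite $k$ in \eqref{mask} is necessary.

\begin{thebibliography}{99}
\bibitem{li13} Z. Li, W. Ren, X. Liu, and L. Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' \emph{Automatica}, vol. 49, 2013.
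\bibitem{li15} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{source} A. A. Stoorvogel, A. Saberi, Z. Liu, and T. Yeasmin, ``Weak state synchronization of homogeneous multi-agent systems with adaptive protocols,'' arXiv:2512.22922, 2025.
\bibitem{delta} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.
\bibitem{kim} J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, ``Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{panteley} E. Panteley and A. Lor\'ia, ``Synchronization and dynamic consensus of heterogeneous networked systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
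\bibitem{leeshim} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol. 117, 2020.
\bibitem{leeyun} S. Lee, H. Yun, and H. Shim, ``Practical synchronization of heterogeneous multi-agent system using adaptive law for coupling gains,'' in \emph{Proc. American Control Conference}, 2018.
\bibitem{edge} J. G. Lee, T. Berger, S. Trenn, and H. Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' arXiv:2110.05330, 2021.
\bibitem{param} H. Shim, J. G. Lee, and B. D. O. Anderson, ``Adaptation of parameters in heterogeneous multi-agent systems,'' arXiv:2509.00801, 2025.
\bibitem{funnel} J. G. Lee, S. Trenn, and H. Shim, ``Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling,'' \emph{Automatica}, vol. 141, 2022; arXiv:2012.14580.
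\bibitem{median} M. Franceschelli, A. Giua, and A. Pisano, ``Finite-time consensus on the median value with robustness properties,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{l1} K. Hashimoto, M. S. Chong, and D. V. Dimarogonas, ``Distributed $\ell_1$-state-and-fault estimation for multiagent systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, 2020.
\bibitem{weiszfeld} E. Weiszfeld, ``Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum,'' \emph{T\^ohoku Math. J.}, vol. 43, 1937.
\bibitem{adagrad} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{qu} Z. Qu, \emph{Cooperative Control of Dynamical Systems}. Springer, 2009.
\bibitem{nirenberg} L. Nirenberg, ``On elliptic partial differential equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol. 13, 1959.
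\end{thebibliography}

\appendix
\section*{Auxiliary lemmas}

\begin{lemma}\label{A1}
Let $L$ be a diagonal block of \eqref{L}. There are positive vectors $h,\chi$ and a constant $\gamma>0$ such that $\chi\T L\geq0$ entrywise and
\[
2\sum_ih_is_i\T(Ls)_i\geq4\gamma\bigl(|s|^2+|Ls|^2\bigr).
\]
For $L_0$ the inequality holds for all $s_i\in\R^m$. For a basic bicomponent it holds whenever $0$ lies in the convex hull of the $s_i$.
\end{lemma}

\begin{proof}
A nonsingular M-matrix has a nonnegative inverse, and there is a positive diagonal matrix $H$ with $HL_0+L_0\T H>0$ \cite[Theorem 4.25]{qu}. For $L_0$ we take $h$ to be the diagonal of $H$ and $\chi\T=\mathbf 1\T L_0^{-1}$.

For a basic bicomponent take $h=\chi=\pi$. Since $\pi\T L=0$, the left side equals $\sum_{i,j}\pi_ia_{ij}|s_i-s_j|^2$. By connectivity this is at least a positive multiple of $\max_{i,j}|s_i-s_j|^2$. If $0$ lies in the convex hull of the $s_i$, that maximum is at least $\max_i|s_i|^2$.
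\end{proof}

\begin{lemma}\label{A2}
\mbox{}
\begin{itemize}
\item[(i)] Signals in $\cS^1$ are bounded and uniformly continuous.
\item[(ii)] Let $V\geq0$ be locally absolutely continuous, let $f$ be locally square integrable, and let $w\in\cS$ and $\eps>0$. If $\dot V\leq-\eps V-|f|^2+|w|^2$ for almost all $t\geq t_0$, then $V$ is bounded and $f\in\cS$.
\item[(iii)] If $w\in\cS^{k+1}$ with $k\geq1$, then $\|\dot w\|_T\leq C\|w\|_T^{k/(k+1)}$ for all $T\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the Cauchy--Schwarz inequality gives $|w(t)-w(\tau)|\leq C|t-\tau|^{1/2}$ when $|t-\tau|\leq1$. Together with $w\in\cS$ this also gives boundedness.

For (ii), we have $V(t)\leq V(t_0)+\int_{t_0}^te^{-\eps(t-\tau)}|w(\tau)|^2d\tau\leq C$. Integrating the inequality over $[t,t+1]$ then shows that $f\in\cS$.

For (iii), divide $[0,T]$ into intervals $I$ of length between $1$ and $2$. On each of them the Gagliardo--Nirenberg inequality \cite{nirenberg} gives
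\[
\int_I|\dot w|^2\leq C\int_I|w|^2+C\Bigl(\int_I|w|^2\Bigr)^{\frac k{k+1}}\Bigl(\int_I|w^{(k+1)}|^2\Bigr)^{\frac1{k+1}}\leq C\Bigl(\int_I|w|^2\Bigr)^{\frac k{k+1}}.
\]
There are at most $T$ intervals. Summing over them and applying H\"older's inequality proves the claim.
\end{proof}

\end{document}
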